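\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\gulp}{\mathrm{GULP}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Sx}{\Sigma_\times}
\newcommand{\mk}[1]{\fbox{\footnotesize\textsf{#1}}\ }
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
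\newtheorem{tool}[theorem]{Tool}
\newenvironment{steps}{\begin{enumerate}[label=\textit{Step~\arabic*.},leftmargin=*,itemsep=2pt,topsep=2pt]}{\end{enumerate}}

\title{How many samples does it take to compare two representations?\\
Sharp minimax rates for the GULP distance,\\ the effective dimension and the support size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Learned representations are often compared through what ridge regression can extract from them. The GULP distance makes this precise, and the effective dimension is the corresponding quantity for one representation. Both are defined at the population level and must be estimated from $n$ inputs. For features of norm at most one and ridge parameter $\lambda$, the plug-in estimator needs at least of order $1/\lambda$ inputs. We ask what the best estimator needs.

We determine the answer, including the leading constant, with no assumption on the dimension or on the distribution beyond the norm bound. After multiplication by $\lambda$, both quantities have minimax error
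\[
\exp\Big(-(1+o(1))\min\big\{2\sqrt{n\lambda\log n},\ \tfrac12\log n\big\}\Big)
\qquad\text{when } n\lambda\log n\to\infty .
\]
So a small error $\varepsilon\ge\lambda^{0.49}$ takes $(\frac14+o(1))\log^2(1/\varepsilon)/(\lambda\log(1/\lambda))$ samples. For the effective dimension we also find the prefactor: when $n\lambda\log n$ is of constant order, the error is $(\frac12+o(1))\exp(-2\sqrt{n\lambda\log n})$. The same formula holds for the support size of a distribution whose nonzero probabilities are at least $\lambda$. This closes the gap between the upper and lower constants of Wu and Yang. The estimators average single passes of stochastic gradient descent whose step sizes are complex numbers.

\paragraph{Limitations.} The results are asymptotic and concern the worst case. The logarithmic factors in the remainder terms are large, and we make no claim about practical sample sizes. For GULP the exponent is sharp but the prefactor is not determined.

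\paragraph{Keywords:} representational similarity; ridge regression; effective dimension; minimax estimation; support size; sharp constants.

\paragraph{AI use statement.} An AI system produced the proofs and the text.

\section*{Executive summary}

\paragraph{Question.} We observe $n$ independent pairs $(\varphi_i,\psi_i)$, the responses of two networks to the same inputs. How accurately can their ridge-based distance be estimated? Can it be done with fewer samples than the effective dimension, when most of the relevant directions have not been seen?

\paragraph{Sources.} Boix-Adser\`a, Lawrence, Stepaniants and Rigollet \cite{gulp} introduced GULP. They bounded the plug-in error for its square by $O(\lambda^{-3}n^{-1/2})$, which in our normalisation means $O(\lambda^{-4}\varepsilon^{-2})$ samples, and left the optimal dependence on $\lambda$ undetermined. Covariance concentration, as used for the effective dimension in \cite{rudi}, works from about $\lambda^{-1}\log(1/\lambda)$ samples on. Harvey, Lipshutz and Williams \cite{harvey} relate GULP to other similarity measures. Estimation from few samples has been studied for shape distances \cite{pospisil} and for the centred kernel distance \cite{xiong}; the latter paper asks for comparable analyses of other measures. Kong and Valiant \cite{kv} estimate covariance spectra from a sublinear sample, for linear images of vectors with independent coordinates.

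For discrete distributions, Valiant and Valiant \cite{vv} showed that the support size can be estimated from order $k/\log k$ samples when nonzero probabilities are at least $1/k$. Wu and Yang \cite{wy} found the order $k\log^2(1/\varepsilon)/\log k$, with an asymptotic constant between $1/(2e^2)$ and about $0.40$. The work closest to ours in method is that of Polyanskiy and Wu \cite{pw}. They use complex analysis to find the sharp exponent for predicting unseen species, a problem treated earlier in \cite{gt,osw}.

\paragraph{Main results.} Put $x=2\sqrt{n\lambda\log n}$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{Complex step sizes} (Section~\ref{sec:T1}). The operator $\sin(\omega\sqrt{N\Sigma})/\sqrt{N\Sigma}$ has an unbiased estimator of norm at most $3e^{\omega^2/8}$, from a Poisson sample of mean size $N$, for every distribution on the unit ball.
\item \emph{GULP} (Theorem~\ref{thm:main}). The minimax error is $\exp(-(1+o(1))\min\{x,\frac12\log n\})$. It reaches $n^{-1/2+o(1)}$ at $n\lambda=\frac1{16}\log n$.
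\item \emph{Effective dimension} (Theorem~\ref{thm:main}). The exponent is the same. For $1/\log n\le x=o(\log n/\log\log n)$ the error is $(\frac12+o(1))e^{-x}$.
\item \emph{Support size} (Corollary~\ref{cor:n}). For each fixed $\varepsilon\in(0,\frac12)$, expected error $\varepsilon k$ takes $(1+o(1))\,k\log^2(1/(2\varepsilon))/(4\log k)$ samples.
\end{enumerate}

\paragraph{What was verified.} Everything is proved below from the standard tools of \S\ref{ssec:tools}. There has been no independent review and no numerical experiment. The bounds attributed above to \cite{gulp} and \cite{wy} are quoted from memory, and no proof uses them.

\paragraph{What is open.} In the range of item~3, our upper and lower bounds for GULP differ by a factor $O(1+x)$.

\section*{Roadmap}

Sections~\ref{sec:not} and \ref{sec:def} set up the problem, and Section~\ref{sec:pre} collects tools. Section~\ref{sec:T1} builds the basic unbiased estimator. Section~\ref{sec:T2} turns it into upper bounds, and Section~\ref{sec:T3} proves the lower bounds. Section~\ref{sec:T4} combines the two. Section~\ref{sec:open} lists contributions and open problems.

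\section{Notation and conventions}\label{sec:not}

Logarithms are natural and $\ell=\log n$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We take $n$ larger than an absolute constant, and $o(1)$ refers to $n\to\infty$.

Features lie in a real separable Hilbert space $\cH$ of infinite dimension, which contains every $\R^d$. Operators are extended to its complexification. We write $\|\cdot\|$ for the norm of a vector, the operator norm, and the total variation norm of a complex measure. A scalar added to an operator stands for that multiple of $I$. A prime marks the object built from $\psi$ in place of $\varphi$.

\section{Definitions}\label{sec:def}

\begin{definition}[D1: ridge quantities]\mk{definition (source \cite{gulp,rudi})}
Let $(\varphi,\psi)$ be a random pair in $\cH\times\cH$ with $\|\varphi\|,\|\psi\|\le1$, and let $\lambda\in(0,1]$. Put $\Sigma=\E\varphi\varphi^\top$, $\Sx=\E\varphi\psi^\top$ and $R=(\Sigma+\lambda)^{-1}$. The effective dimension is $\tr(\Sigma R)$. The squared GULP distance is
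\[
d_\lambda^2=T(\varphi,\varphi)+T(\psi,\psi)-2T(\varphi,\psi),
\qquad T(\varphi,\psi)=\tr\big(R\,\Sx R'\,\Sx^\top\big).
\]
The original definition is for centred features. We do not require centring.
\end{definition}

\begin{definition}[D2: targets and risks]\mk{definition}
The targets are $\theta_\gulp=\lambda d_\lambda^2$ and $\theta_\eff=\lambda\tr(\Sigma R)$. For a distribution $p$ on $\mathbb N$ whose nonzero probabilities are at least $\lambda=1/k$, the third target is $\theta_\supp=\lambda\,\#\{i:p_i>0\}$. For each target,
\[
\cR(n,\lambda)=\inf_{\hat\theta}\ \sup\ \E|\hat\theta-\theta| .
\]
The infimum is over possibly randomised functions of $n$ independent samples, and the supremum is over all admissible distributions. The three risks are $\cR_\gulp$, $\cR_\eff$ and $\cR_\supp$. Throughout,
\[
x=2\sqrt{n\lambda\ell}.
\]
\end{definition}

The factor $\lambda$ gives each target a range of constant length. The plug-in values of $\theta_\eff$ and $\theta_\gulp$ are at most $2n\lambda$, because empirical covariances have rank at most $n$. So the plug-in estimator fails when $n\lambda\to0$.

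\section{Tools and preliminary facts}\label{sec:pre}

\subsection{Tools}\label{ssec:tools}

\begin{tool}[covariance concentration]\label{t:cov}\mk{tool}
Let $u_1,\dots,u_b$ be independent copies of a vector $u$ in a separable Hilbert space, with $\|u\|^2\le D$ and $\|\E uu^\top\|\le4$. For $0<\xi\le1$,
\[
\Pr\Big(\Big\|\frac1b\sum_iu_iu_i^\top-\E uu^\top\Big\|>\xi\Big)\le C(1+D)\,e^{-c\xi^2b/D}.
\]
This is the Bernstein inequality with intrinsic dimension \cite{minsker}, \cite[Ch.~7]{tropp}, applied with a variance bound of norm $4D/b$ and trace at most $(4+D)D/b$.
\end{tool}

\begin{tool}[Poisson Poincar\'e inequality]\label{t:poin}\mk{tool}
Let $\mathcal X$ be a Poisson process with intensity measure $m$, and let $F(\mathcal X)$ be square integrable. Then $\E|F-\E F|^2\le\int\E|F(\mathcal X+\delta_y)-F(\mathcal X)|^2\,m(\mathrm dy)$ \cite[Ch.~18]{lp}.
\end{tool}

\begin{tool}[Laplace's integral]\label{t:lap}\mk{tool}
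For $\gamma>0$ and $\beta>1$, $\ 1/\Gamma(\beta)=\frac1{2\pi}\int_\R e^{\gamma+\ii v}(\gamma+\ii v)^{-\beta}\dd v$.
\end{tool}

\begin{tool}[products and tails]\label{t:hel}\mk{tool}
By tensorisation of the Hellinger distance, discrete laws $P,\tilde P$ satisfy
\[
\mathrm{TV}(P^{\otimes d},\tilde P^{\otimes d})^2\le d\sum_j\frac{(P_j-\tilde P_j)^2}{P_j+\tilde P_j}.
\]
By the Chernoff bound, $\Pr(\Poi(t)>J)\le2^{-J}$ for $t\le J/8$, and $\Pr(|\Poi(t)-t|>\xi t)\le2e^{-c\xi^2t}$ for $0<\xi\le1$.
\end{tool}

\subsection{Preliminary facts P1--P2}

Our estimators are traces of products of random operators. The following notion tracks their variance.

\begin{definition}[size and noise]\mk{definition}
A random operator $Y$ has \emph{size $\alpha$ and noise $\beta$} if $Y-\E Y$ is almost surely of trace class, $\E\|Y\|^2\le\alpha^2$, and
\[
\E\big|\tr\big(M(Y-\E Y)\big)\big|^2\le\alpha^2\beta^2\|M\|^2\qquad\text{for every bounded operator }M.
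\]
Both numbers are upper bounds. A fixed operator has its norm as a size, and noise $0$. Taking $M=I$ bounds the standard deviation of $\tr Y$ by $\alpha\beta$.
\end{definition}

\begin{lemma}[P1: sums and products]\label{l:calc}\mk{proved}
(a) If each $Y_\xi$ has size $\alpha_\xi$ and noise $\beta$, then $\int Y_\xi\,m(\mathrm d\xi)$ has size $\int\alpha_\xi\,|m|(\mathrm d\xi)$ and noise $\beta$, provided the centred integral converges in trace norm. Independence is not needed.
(b) If $Y_1,Y_2$ are independent, with sizes $\alpha_1,\alpha_2$ and noises $\beta_1,\beta_2$, then $Y_1Y_2$ has size $\alpha_1\alpha_2$ and noise $\beta_1+\beta_2$.
\end{lemma}
\begin{proof}
\begin{steps}
\item Part (a) is Minkowski's inequality. The size in (b) follows from independence.
\item Write $Y_1Y_2-\E Y_1\E Y_2=(Y_1-\E Y_1)Y_2+(\E Y_1)(Y_2-\E Y_2)$. For the first term, condition on $Y_2$ and use the definition with $Y_2M$. For the second, use it with $M\,\E Y_1$. The two $L^2$ norms are at most $\alpha_1\alpha_2\beta_1\|M\|$ and $\alpha_1\alpha_2\beta_2\|M\|$.\qedhere
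\end{steps}
\end{proof}

\begin{lemma}[P2: a trace bound]\label{l:trace}\mk{proved}
If $f_1,f_2$ are bounded and $|f_1(p)|,|f_2(p)|\le A/\sqrt p$ for $p>0$, then $|\tr(f_1(\Sigma)\Sx f_2(\Sigma')\Sx^\top)|\le A^2$. In particular $0\le\lambda T\le\frac14$.
\end{lemma}
\begin{proof}
\begin{steps}
\item Let $(p_i,e_i)$ be the eigenpairs of $\Sigma$ with $p_i>0$. The random variables $\xi_i=\langle e_i,\varphi\rangle/\sqrt{p_i}$ are orthonormal, and so are the $\xi'_j$. Put $\rho_{ij}=\E\xi_i\xi'_j$. By Bessel's inequality, the array $\rho_{ij}^2$ has row and column sums at most $1$.
\item The trace equals $\sum_{ij}f_1(p_i)f_2(p'_j)p_ip'_j\rho_{ij}^2$. The sum of the absolute values is at most $A^2\sum_{ij}\frac12(p_i+p'_j)\rho_{ij}^2\le A^2$. For the last claim use $0\le1/(p+\lambda)\le1/(2\sqrt{\lambda p})$.\qedhere
\end{steps}
\end{proof}

\section{T1: complex step sizes}\label{sec:T1}

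One pass of stochastic gradient descent for least squares, with step $z$, applies the product of the operators $I-z\varphi_i\varphi_i^\top$. With a Poisson number of samples of mean $N$, this product is unbiased for $e^{-zN\Sigma}$. The resolvent $R$ is a mixture of these exponentials, but the mixture uses steps of order $1/(N\lambda)$, and real steps above $2$ are unstable. We use instead the complex steps on the circle
\[
\mathcal C=\{z\in\mathbb C:|1-z|=1\},
\]
all of which are stable. For $\omega>0$ and $t\ge0$, let $K_\omega(t)=\sin(\omega\sqrt t)/\sqrt t$, with $K_\omega(0)=\omega$.

\begin{lemma}[the cost of a frequency]\label{l:rep}\mk{proved}
There is a complex measure $\nu_\omega$ on $\mathcal C$ with $\|\nu_\omega\|\le3e^{\omega^2/8}$ and $K_\omega(t)=\int e^{-zt}\nu_\omega(\mathrm dz)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
\begin{steps}
\item The sine series and the duplication formula for $\Gamma$ give
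\[
K_\omega(t)=\frac{\omega\sqrt\pi}2\sum_{j\ge0}\frac{(-\omega^2t/4)^j}{j!\,\Gamma(j+3/2)} .
\]
\item Insert Tool~\ref{t:lap} with $\gamma=\omega^2/8$, rescale $v$ by $\gamma$, and sum under the integral. Absolute convergence justifies this, and the result is
\[
K_\omega(t)=\frac1{\sqrt{2\pi}}\int_\R\frac{e^{\omega^2(1+\ii v)/8}}{(1+\ii v)^{3/2}}\,\exp\Big(-\frac{2t}{1+\ii v}\Big)\dd v .
\]
\item The point $z=2/(1+\ii v)$ lies on $\mathcal C$. Finally, $\int_\R(1+v^2)^{-3/4}\dd v\le6<3\sqrt{2\pi}$.\qedhere
\end{steps}
\end{proof}

Take a Poisson process of rate one on the time axis, and mark each point with a fresh sample. For a bounded interval $\mathcal I$, let $\Pi_z(\mathcal I)$ be the product, in time order, of the operators $I-z\varphi_i\varphi_i^\top$ over the points in $\mathcal I$.

\begin{proposition}[an unbiased operator estimator]\label{p:op}\mk{proved}
Let $\nu$ be a complex measure on $\mathcal C$ and $f(t)=\int e^{-zt}\nu(\mathrm dz)$. The operator $\int\Pi_z(\mathcal I)\,\nu(\mathrm dz)$ has mean $f(|\mathcal I|\Sigma)$ and norm at most $\|\nu\|$. It has size $\|\nu\|$ and noise $2\sqrt{|\mathcal I|}$.

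Credit: products of independent samples serve as unbiased estimators of matrix polynomials in \cite{lissa,kv}. If $\varphi$ is a random basis vector, the entries of $\Pi_z$ are the Good--Toulmin weights $(1-z)^{\text{count}}$ \cite{gt}.
\end{proposition}
\begin{proof}
\begin{steps}
\item Each factor is normal, with eigenvalues $1$ and $1-z\|\varphi_i\|^2$. The second is a convex combination of $1$ and $1-z$. So every factor is a contraction.
\item Given that $\mathcal I$ contains $j$ points, $\Pi_z$ has mean $(I-z\Sigma)^j$. Averaging over $j$ gives $e^{-z|\mathcal I|\Sigma}$. The difference $\Pi_z-\E\Pi_z$ has trace norm at most $2j+2|\mathcal I|$.
\item Inserting one point with mark $\varphi$ changes $\tr(M\Pi_z)$ by $-z\tr(MA_1\varphi\varphi^\top A_2)$, where $A_1,A_2$ are contractions. This has modulus at most $2\|M\|$. By Tool~\ref{t:poin}, $\Pi_z$ has size $1$ and noise $2\sqrt{|\mathcal I|}$. Now apply Lemma~\ref{l:calc}(a).\qedhere
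\end{steps}
\end{proof}

The functions $K_\omega$ generate the resolvent. For $a>0$,
\begin{equation}\label{eq:g}
g(t):=\frac{a^2}{t+a^2}=a^2\int_0^\infty e^{-a\omega}K_\omega(t)\dd\omega .
\end{equation}
If $a^2=N\lambda$, then $g(N\Sigma)=\lambda R$. This explains the exponent $x$. A frequency $\omega$ multiplies a sampling error of about $n^{-1/2}$ by $e^{\omega^2/8}$, so frequencies up to about $2\sqrt\ell$ can be used. Cutting \eqref{eq:g} there leaves an error of about $e^{-2a\sqrt\ell}$. The next lemma chooses the cut so as to obtain the best prefactor.

\begin{lemma}[approximation of $g$]\label{l:h}\mk{proved}
Let $a>0$, $\tau>1$ and $0<\eta\le1/\tau$, and put $\Lambda=1+e^{\tau^2/8-a\tau}$. There is a function $h(t)=\int_{\mathcal C}e^{-zt}\nu_h(\mathrm dz)$ with
\[
\sup_{t\ge0}|g(t)-h(t)|\le e^{-a\tau}\sqrt{\tfrac14+\tfrac16a^2\eta^2},\qquad
\|\nu_h\|\le C(a^2\tau+a+\eta^{-1})\Lambda .
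\]
Credit: as $\eta\to0$, $h(s^2)$ becomes the classical best approximation of the Poisson kernel by a function of exponential type $\tau$; see \cite{akh}.
\end{lemma}
\begin{proof}
\begin{steps}
\item Put
\[
h=a^2\int_0^\tau e^{-a\omega}K_\omega\dd\omega+ae^{-a\tau}K_\tau+\frac{e^{-a\tau}}{4\eta}\big(K_{\tau+\eta}-K_{\tau-\eta}\big).
\]
By convexity,
\begin{equation}\label{eq:conv}
e^{\omega^2/8-a\omega}\le\Lambda\qquad(0\le\omega\le\tau).
\end{equation}
Also $(\tau+\eta)^2\le\tau^2+3$. Lemma~\ref{l:rep} now gives the bound on $\|\nu_h\|$.
\item Let $t=s^2$ with $s>0$. Integrating by parts in \eqref{eq:g} shows that $g$ minus the first two terms of $h$ equals $a\int_\tau^\infty e^{-a\omega}\cos(\omega s)\dd\omega$. The third term is $\frac12e^{-a\tau}\sigma\cos(\tau s)$, where $\sigma=\sin(\eta s)/(\eta s)$. Hence
\[
g(s^2)-h(s^2)=e^{-a\tau}\re\Big[e^{\ii\tau s}\Big(\frac a{a-\ii s}-\frac\sigma2\Big)\Big].
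\]
\item Both the real part and the squared modulus of $a/(a-\ii s)$ equal $g(s^2)$. So the inner bracket has squared modulus $g(s^2)(1-\sigma)+\sigma^2/4$. Use $g(s^2)\le a^2/s^2$, $1-\sigma\le\eta^2s^2/6$ and $\sigma^2\le1$. The case $s=0$ follows by continuity.\qedhere
\end{steps}
\end{proof}

\section{T2: upper bounds}\label{sec:T2}

In this section $x\ge1/\ell$, and
\[
N=n(1-2/\ell),\qquad a=\sqrt{N\lambda},\qquad \tau=2\sqrt{\ell-60\log\ell},\qquad \eta=\ell^{-3}.
\]
With $\Lambda$ as in Lemma~\ref{l:h}, these choices give
\begin{equation}\label{eq:par}
a\ge\ell^{-2},\qquad a\tau=x\Big(1-O\Big(\frac{\log\ell}\ell\Big)\Big),\qquad
\frac\Lambda{\sqrt n}=\frac1{\sqrt n}+\ell^{-30}e^{-a\tau}.
\end{equation}

\begin{theorem}[upper bounds]\label{thm:up}\mk{proved}
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\cR_\gulp\le C(1+a\tau)e^{-a\tau}+C\ell^{25}n^{-1/2}$.
\item $\cR_\eff\le(\frac12+o(1))e^{-a\tau}+C\ell^{25}n^{-1/2}$.
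\item If $x\le\sqrt\ell$, the bound in (b) also holds for $\cR_\supp$.
\end{enumerate}
\end{theorem}

We estimate $\lambda T$, $\theta_\eff$ and $\theta_\supp$, which lie in $[0,1]$. Each estimate is finally replaced by the point of $[0,1]$ nearest to its real part. This cannot increase the error, and it means that an exceptional event of probability $O(1/n)$ costs only $O(1/n)$.

\subsection{Damping the large eigenvalues}

The noise $2\sqrt N$ in Proposition~\ref{p:op} is acceptable only against operators of norm about $1/n$. We therefore first spend a small share of the data on a larger ridge parameter. Put
\[
\mu=\max\{\lambda,\ell^5/n\},\qquad\kappa=\mu-\lambda,\qquad Q=(\Sigma+\mu)^{-1}.
\]
Applying the resolvent identity twice gives
\begin{equation}\label{eq:res}
R=Q+\kappa\,Q(I+\kappa R)Q .
\end{equation}
If $\kappa>0$, then $\lambda<\mu=\ell^5/n$, and by \eqref{eq:par},
\begin{equation}\label{eq:kap}
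a^2\le\ell^5,\qquad N\kappa/a\le\ell^7,\qquad\kappa/\lambda\le\ell^9,\qquad\lambda\sqrt N\le\ell^5n^{-1/2}.
\end{equation}

Let $L=\lceil\ell\rceil$ and $b=\lfloor n/\ell^3\rfloor$. Set aside $4L+3$ batches of $b$ samples, at most $n/\ell$ samples in all. The remaining samples mark a Poisson process on $[0,N]$. They run out with probability $O(1/n)$ by Tool~\ref{t:hel}, so we analyse the estimators as if the supply were unlimited.

From the first batch form the empirical second moment $\hat\Sigma_0$, and put
\[
W=(\hat\Sigma_0+\mu)^{-1/2},\qquad V=\sqrt\kappa\,W,\qquad D=I-W(\Sigma+\mu)W .
\]
Then $\|V\|\le1$. From any other batch, with empirical moments $\hat\Sigma$ and $\hat\Sigma_\times$, we can form
\[
\hat D=I-W(\hat\Sigma+\mu)W\qquad\text{or}\qquad\hat Y=W\hat\Sigma_\times W' .
\]
From $L$ batches we form $\hat G=I+\sum_{j=1}^L\hat D_1\cdots\hat D_j$. Given two independent copies $\hat G_1,\hat G_2$ and an operator $F$, put
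\[
\hat B[F]=\hat G_1+\hat G_1V(I+F)V\hat G_2 .
\]
Let $B[F]$ be the same expression with $G=(I-D)^{-1}$ in place of both $\hat G_1$ and $\hat G_2$. Since $WGW=Q$,
\begin{equation}\label{eq:B}
W\,B[F]\,W=Q+\kappa\,Q(I+F)Q .
\end{equation}

\begin{lemma}[the batch operators]\label{l:batch}\mk{proved}
With probability $1-O(1/n)$, the first batch satisfies $\|D\|,\|D'\|\le\frac14$. Condition on such a first batch, and let $\beta_0=2/(\mu\sqrt b)$, so that $\lambda L\beta_0\le C\ell^3n^{-1/2}$. Then:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\hat Y$ has mean $Y=W\Sx W'$, size $2$ and noise $\beta_0$. The trace norm of $Y$ is at most $1/\mu$.
\item $\hat G$ has size $2$ and noise $L\beta_0$, and $\|\E\hat G-G\|\le4^{-L}$.
\item If $\hat F$ is independent of the batches, with size $\alpha\ge1$ and noise $\beta$, then $\hat B[\hat F]$ has size $10\alpha$ and noise $2L\beta_0+\beta$. Its mean is within $C4^{-L}(1+\|\E\hat F\|)$ of $B[\E\hat F]$ in norm.
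\end{enumerate}
\end{lemma}
\begin{proof}
\begin{steps}
\item We have $b\mu\ge\ell^2/2$ and $1/\mu\le n$. Apply Tool~\ref{t:cov} to $u=Q^{1/2}\varphi$ with $\xi=\frac15$. Except with probability $n^{-10}$, the operator $\hat\Sigma_0+\mu$ lies between $\frac45(\Sigma+\mu)$ and $\frac65(\Sigma+\mu)$. Then $\|D\|\le\frac14$. The same holds for $D'$.
\item Apply Tool~\ref{t:cov} to $u=(W\varphi,W'\psi)$ with $\xi=\frac1{10}$. Here $\|u\|^2\le2/\mu$ and $\|\E uu^\top\|\le\frac52$. Except with probability $n^{-10}$, we get $\|\hat D\|\le0.35$ and $\|\hat Y\|\le1.35$. Both norms are always at most $Cn$. So $\E\|\hat D\|^2\le\frac14$ and $\E\|\hat Y\|^2\le4$.
\item Each of $\tr(M(\hat D-D))$ and $\tr(M(\hat Y-Y))$ is a centred average of $b$ independent terms of modulus at most $\|M\|/\mu$. Its variance is at most $\|M\|^2/(b\mu^2)$. So $\hat D$ has size $\frac12$ and noise $\beta_0$, and $\hat Y$ has size $2$ and noise $\beta_0$. The trace norm of $Y$ is at most $\E\|W\varphi\|\|W'\psi\|\le1/\mu$.
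\item We have $\E\hat G=\sum_{j=0}^LD^j$. Claims (ii) and (iii) now follow from independence and Lemma~\ref{l:calc}.\qedhere
\end{steps}
\end{proof}

In the proofs of (a) and (b) we condition on such a first batch.

\subsection{The GULP distance}

The trace $T$ contains two resolvents, which need not commute with the other factors. Giving each of them half of the data would lose the sharp constant. We split the data separately for each pair of frequencies, in proportion to those frequencies.

\begin{proof}[Proof of Theorem~\ref{thm:up}(a)]
It suffices to estimate $\lambda T(\varphi,\psi)$. The same estimator applies to $(\varphi,\varphi)$ and $(\psi,\psi)$, and the errors add.
\begin{steps}
\item \emph{An integral for $T$.} Let $F_\omega=(N\kappa/a)K_\omega(N\Sigma)$ and
\[
\Phi(\omega_1,\omega_2)=\lambda\tr\big(B[F_{\omega_1}]\,Y\,B'[F'_{\omega_2}]\,Y^\top\big).
\]
By \eqref{eq:B}, $WB[F_\omega]W=f_\omega(\Sigma)$ for a scalar function $f_\omega$ with
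\[
|f_\omega(p)|\le\frac2{p+\mu}+\frac N{a\sqrt{Np}}\le\frac2{\sqrt{\lambda p}} .
\]
Lemma~\ref{l:trace} gives $|\Phi|\le4$. By \eqref{eq:g} and \eqref{eq:res}, $\int_0^\infty ae^{-a\omega}f_\omega(p)\dd\omega=1/(p+\lambda)$. Therefore
\[
\lambda T=\int_0^\infty\!\!\int_0^\infty a^2e^{-a(\omega_1+\omega_2)}\Phi(\omega_1,\omega_2)\dd\omega_1\dd\omega_2 .
\]
The region $\omega_1+\omega_2>\tau$ contributes at most $4(1+a\tau)e^{-a\tau}$ in modulus.

\item \emph{Splitting the time interval.} Fix $\omega_1,\omega_2>0$, and put $\omega=\omega_1+\omega_2$ and $u=\omega_1/\omega$. We have $K_{\omega_1}(t)=\sqrt u\,K_{\omega_1/\sqrt u}(ut)$. By Lemma~\ref{l:rep}, Proposition~\ref{p:op} and \eqref{eq:kap}, the points in $[0,uN]$ give an unbiased estimator $\hat F$ of $F_{\omega_1}$ with size $3\ell^7e^{\omega_1\omega/8}$ and noise $2\sqrt N$. The points in $(uN,N]$ give an independent unbiased estimator $\hat F'$ of $F'_{\omega_2}$ with size $3\ell^7e^{\omega_2\omega/8}$ and the same noise. If $\kappa=0$, we take $\hat F=\hat F'=0$.

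\item \emph{The estimator.} Using disjoint batches for the four factors, put
\[
\hat\Phi(\omega_1,\omega_2)=\lambda\tr\big(\hat B[\hat F]\,\hat Y_1\,\hat B'[\hat F']\,\hat Y_2^\top\big),\qquad
\hat\theta=\iint_{\omega_1+\omega_2\le\tau}a^2e^{-a(\omega_1+\omega_2)}\hat\Phi\dd\omega_1\dd\omega_2 .
\]
The same batches and the same Poisson process serve all pairs $(\omega_1,\omega_2)$.

\item \emph{Bias.} The four factors are independent. Since $|K_{\omega_1}|\le\omega_1\le\tau$, we have $\|F_{\omega_1}\|\le\ell^8$, and likewise for $F'_{\omega_2}$. Lemma~\ref{l:batch} and $\lambda\le\mu$ give $|\E\hat\Phi-\Phi|\le C\ell^{16}4^{-L}\le1/n$. With Step~1,
\[
|\E\hat\theta-\lambda T|\le4(1+a\tau)e^{-a\tau}+1/n .
\]

\item \emph{Variance.} Suppose $\kappa>0$. The product inside the trace has size $C\ell^{14}e^{\omega^2/8}$ and noise $C(L\beta_0+\sqrt N)$. By \eqref{eq:kap}, $\hat\Phi$ has standard deviation at most $C\ell^{19}n^{-1/2}e^{\omega^2/8}$. By Minkowski's inequality and \eqref{eq:conv}, that of $\hat\theta$ is at most
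\[
C\ell^{19}n^{-1/2}\int_0^\tau a^2\omega\,e^{\omega^2/8-a\omega}\dd\omega\le C\ell^{19}n^{-1/2}a^2\tau^2\Lambda\le C\ell^{25}\Lambda n^{-1/2}.
\]
If $\kappa=0$, the product has size $C$ and noise $CL\beta_0$, so the standard deviation is at most $C\ell^3n^{-1/2}$. In both cases Step~4 and \eqref{eq:par} give the claim.\qedhere
\end{steps}
\end{proof}

\subsection{Effective dimension and support size}

\begin{proof}[Proof of Theorem~\ref{thm:up}(b)]
Take $\psi=\varphi$, so that $Y=W\Sigma W$.
\begin{steps}
\item Suppose $\kappa>0$, and take $h$ from Lemma~\ref{l:h}. By \eqref{eq:kap},
\begin{equation}\label{eq:h}
\sup_{t\ge0}|g(t)-h(t)|\le\big(\tfrac12+o(1)\big)e^{-a\tau},\qquad\|\nu_h\|\le C\ell^6\Lambda .
\end{equation}
Proposition~\ref{p:op} on $[0,N]$ gives an unbiased estimator $\hat F$ of $F=(\kappa/\lambda)h(N\Sigma)$, with size $C\ell^{15}\Lambda$ and noise $2\sqrt N$. If $\kappa=0$, take $\hat F=F=0$. Put $\hat\theta=\lambda\tr(\hat B[\hat F]\hat Y)$.
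\item Since $\|F\|\le2\ell^9$, Lemma~\ref{l:batch} puts $\E\hat\theta$ within $1/n$ of $\lambda\tr(B[F]Y)$. If $\kappa=0$, this number is $\theta_\eff$. Otherwise \eqref{eq:res} and \eqref{eq:B} give
\[
\lambda\tr(B[F]Y)-\theta_\eff=\tr\big(\Sigma\,(\kappa Q)^2\,(h-g)(N\Sigma)\big).
\]
Its modulus is at most $\sup|g-h|$, because $\|\kappa Q\|\le1$ and $\tr\Sigma\le1$.
\item By Lemmas~\ref{l:calc} and \ref{l:batch} and \eqref{eq:kap}, the standard deviation of $\hat\theta$ is at most $C\ell^{20}\Lambda n^{-1/2}$. Now use \eqref{eq:par}.\qedhere
\end{steps}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}(c)]
Here $a^2\le x^2/(4\ell)\le\frac14$, so \eqref{eq:h} holds. Sums run over the support, where $t_i:=Np_i\ge a^2$.
\begin{steps}
\item Draw two independent Poisson samples of mean sizes $N$ and $N/\ell$. Together they exceed $n$ with probability $O(1/n)$. Their counts $X_i\sim\Poi(t_i)$ and $U_i\sim\Poi(t_i/\ell)$ are all independent. Put $q(j)=\int e^{za^2}(1-z)^j\nu_h(\mathrm dz)$, so that $|q(j)|\le2\|\nu_h\|$, and let
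\[
\hat\theta=\lambda\sum_i\mathbf 1[U_i>0]+\frac1N\sum_i\mathbf 1[U_i=0]\,X_i\,q(X_i-1).
\]
Unseen symbols contribute $0$.
\item We have $\E[X_iq(X_i-1)]=t_i\,\E q(X_i)=t_i\,h(t_i-a^2)$. Also $(t_i/N)\,g(t_i-a^2)=\lambda$. So the bias is $\sum_ie^{-t_i/\ell}p_i\,(h-g)(t_i-a^2)$, of modulus at most $\sup|g-h|$.
\item The first term of $\hat\theta$ has variance at most $\lambda\le1/n$. The second has variance at most
\[
4\|\nu_h\|^2N^{-2}\sum_ie^{-t_i/\ell}(t_i+t_i^2)\le4\|\nu_h\|^2(1+\ell)/N .
\]
Now use \eqref{eq:h} and \eqref{eq:par}.\qedhere
\end{steps}
\end{proof}

\section{T3: lower bounds}\label{sec:T3}

As in \cite{wy,pw}, we compare two priors whose Poisson mixtures are close. Ours differ only at high frequencies in the variable $s=\sqrt t$. A shift of the contour shows that the data damp this difference by $e^{-\tau^2/8}$, the reciprocal of the cost in Lemma~\ref{l:rep}. The target retains a difference of order $e^{-a\tau}$, which comes from its pole at $s=\ii a$.

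In this section the parameters take the slightly different values
\[
N=n(1+1/\ell),\qquad\tau=2\sqrt{\ell+6\log\ell},\qquad r=1-1/\ell,\qquad J=\lceil\ell^4\rceil .
\]
The remaining choices depend on the target. As before, $g(t)=a^2/(t+a^2)$.
\begin{center}
\begin{tabular}{@{}lccccc@{}}
\toprule
Target & $a^2$ & $t_0$ & $f(t)$ & $m$ & $\gamma$\\
\midrule
$\theta_\eff$ & $N\lambda$ & $n^{-2}$ & $g(t)$ & $1$ & $1$\\
$\theta_\gulp$ & $N\lambda$ & $n^{-2}$ & $g(t)(1-g(t))$ & $2$ & $1/4$\\
$\theta_\supp$ & $N\lambda(1+1/\ell)$ & $a^2$ & $a^2/t$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In each case $0\le f\le1$ on $[t_0,\infty)$, and $a\tau=x(1+O(\ell^{-1}\log\ell))$.

\begin{theorem}[lower bounds]\label{thm:low}\mk{proved}
Suppose $x\ge1/\ell$ and $a\tau\le\frac12\ell-3\log\ell$. For the support size, suppose also $x\le\sqrt\ell$. Then each of the three risks is at least $(\gamma/2-o(1))e^{-a\tau}$.
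\end{theorem}
\begin{proof}
The hypotheses give $\ell^{-2}\le a\le\tau/8$, $t_0\le1$ and $e^{-a\tau}\ge\ell^3n^{-1/2}$.
\begin{steps}
\item \emph{Two densities.} Put
\[
w(s)=\frac a{\pi(s^2+a^2)},\qquad
\Theta(s)=e^{\ii\tau s}\Big(\frac{a+\ii s}{a-\ii s}\Big)^m,\qquad
\rho_\pm(s)=\re\frac{1\pm r\Theta(s)}{1\mp r\Theta(s)} .
\]
In the closed upper half-plane, $|\Theta(s)|\le e^{-\tau\im s}$, and $\Theta(\ii a)=0$. So $\rho_\pm$ is positive, bounded and harmonic there. On $\R$, $w$ is the Poisson kernel of the point $\ii a$. Hence $\int_\R w\rho_\pm=\rho_\pm(\ii a)=1$. Also
\[
\rho_\pm-1=\re\frac{\pm2r\Theta}{1\mp r\Theta},\qquad
\rho_+-\rho_-=\re\Psi,\qquad\text{where }\Psi=\frac{4r\Theta}{1-r^2\Theta^2}.
\]

\item \emph{The shifted line.} Let $\chi(s)=e^{-s^2/\ell^2}$ and $v=\tau/4\ge2a$. On the line $\im s=v$ we have $|s^2+a^2|\ge(\re s)^2+(v-a)^2$. Therefore, on this line,
\[
\int|w|\le1,\qquad|g(s^2)|\le1,\qquad|\chi|\le2,\qquad|\Theta|\le e^{-\tau^2/4}\le1/n,\qquad|\Psi|\le Ce^{-\tau^2/4}.
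\]
The factor $\chi$ decays in the strip $0\le\im s\le v$, which justifies each shift from $\R$ to this line below. The products $w\Theta$ and $w\Psi$ have no pole in the strip.

\item \emph{Two measures of mass nearly one.} Let $\pi^0_\pm$ be the image of $(1-1/\ell)\,w\chi\rho_\pm\dd s$ under $s\mapsto t_0+s^2$. Let $\pi^1$ be the law of $t_0$ plus an exponential variable of mean $J$. Put
\[
\pi_\pm=\pi^0_\pm+\zeta\pi^1,\qquad\zeta=1-(1-1/\ell)\int_\R w\chi\ \in[1/\ell,1].
\]
Shifting the contour gives $\int_\R w\chi(\rho_\pm-1)=O(1/n)$. So $\pi_\pm$ has mass $1+O(1/n)$. Since $s^2\chi(s)\le\ell^2$ on $\R$, we also have $\int t\,\pi_\pm(\mathrm dt)\le C\ell^4$.

\item \emph{The gap.} Let $f_0(s)=g(s^2)$ if $m=1$, and $f_0(s)=g(s^2)(1-g(s^2))$ if $m=2$. For the support size, $f(t_0+s^2)=f_0(s)$. In the other two cases these differ by at most $t_0/a^2\le1/n$ on $\R$. For $m=1$ and $m=2$ respectively,
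\[
f_0w\Theta=\frac{a^3e^{\ii\tau s}}{\pi(a+\ii s)(a-\ii s)^3},\qquad
f_0w\Theta=\frac{a^3s^2e^{\ii\tau s}}{\pi(a+\ii s)(a-\ii s)^5}.
\]
The only pole in the strip is the simple pole at $\ii a$. There, $2\pi\ii$ times the residue is $\frac14e^{-a\tau}$ and $-\frac1{16}e^{-a\tau}$ respectively. By Step~2,
\[
\int_\R f_0w\chi\Psi=(-1)^{m+1}\gamma\,r\,e^{a^2/\ell^2}e^{-a\tau}+O(1/n).
\]
As $a^2=O(\ell)$, the numbers $M_\pm=\int f\dd\pi_\pm$ satisfy $|M_+-M_-|=(\gamma+o(1))e^{-a\tau}$.

\item \emph{The Poisson mixtures are close.} Let $u^\pm_j=\int e^{-t}t^j/j!\ \pi_\pm(\mathrm dt)$ and $\Delta=\sum_j|u^+_j-u^-_j|$. The shift by $t_0$ convolves both sequences with $\Poi(t_0)$, which cannot increase $\Delta$. So
\[
\Delta\le\sum_{j\ge0}\Big|\int_\R\frac{e^{-s^2}s^{2j}}{j!}\,w\chi\Psi\dd s\Big| .
\]
Shift each integral. On the new line, $\sum_j|e^{-s^2}s^{2j}|/j!=e^{|s|^2-\re(s^2)}=e^{2v^2}=e^{\tau^2/8}$. By Step~2,
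\[
\Delta\le Ce^{-\tau^2/8}=C\ell^{-3}n^{-1/2}.
\]

\item \emph{A weighted bound.} A Poisson variable with an exponential rate is geometric. So for $j\le J$ the component $\zeta\pi^1$ gives
\[
u_j^\pm\ge\frac{\zeta e^{-t_0}}{J+1}\Big(\frac J{J+1}\Big)^j\ge c\ell^{-5}.
\]
For the other indices, split according to whether $s^2+1\le J/8$ and use Tool~\ref{t:hel}:
\[
\sum_{j>J}|u_j^+-u_j^-|\le2\sup_{s\in\R}\chi(s)\Pr\big(\Poi(s^2+1)>J\big)\le Ce^{-\ell^2/8}.
\]
Together with Step~5,
\[
N\sum_j\frac{(u_j^+-u_j^-)^2}{u_j^++u_j^-}\le CN\ell^5\Delta^2+CNe^{-\ell^2/8}=o(1).
\]

\item \emph{The priors.} Let $d=\lceil4N/t_0\rceil$. Under the prior $\pm$, the rates $t_1,\dots,t_d$ are independent. Each has law $(N/d)\,t^{-1}\pi_\pm(\mathrm dt)$ on $[t_0,\infty)$, and the remaining mass, at least $\frac12$, is at $0$. Given the rates, draw independent counts $X_i\sim\Poi(t_i)$. Unconditionally the counts are i.i.d., with $\Pr_\pm(X_i=j)=Nu^\pm_{j-1}/(dj)$ for $j\ge1$. In Tool~\ref{t:hel} the terms $j\ge1$ contribute $o(1)$ by Step~6. The term $j=0$ contributes at most $d(N\Delta/d)^2=o(1)$. So the two laws of $(X_1,\dots,X_d)$ are at total variation distance $o(1)$.

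\item \emph{The target concentrates.} Let $Z=\sum_it_i$ and $S=N^{-1}\sum_{t_i>0}t_if(t_i)$. By Step~3, $Z/N$ and $S$ have means $1+O(1/n)$ and $M_\pm$, and variances at most $C\ell^4/n$. With probability $1-o(1)$, both are within $\ell^{5/2}n^{-1/2}=o(e^{-a\tau})$ of their means. Call such rates typical.

Put $p_i=t_i/Z$. For the ridge targets, let $\varphi$ be the $i$-th basis vector with probability $p_i$, and let $\psi=0$. Then $\theta=\lambda\sum_i\big(t_i/(t_i+\lambda Z)\big)^m$. This would equal $S$ if $Z$ were $N$. So $\theta=S(1+O(|Z/N-1|))$ for typical rates.

For the support size, typical rates have $Z\le N(1+1/\ell)$. Every nonzero $p_i$ is then at least $\lambda$, and $\theta=S/(1+1/\ell)$.

In all three cases, typical rates give an admissible distribution with $\theta=\theta_\pm+o(e^{-a\tau})$, for two fixed numbers at distance $\delta=|\theta_+-\theta_-|=(\gamma+o(1))e^{-a\tau}$.

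\item \emph{Conclusion.} List the counted symbols in a uniformly random order. With probability $1-o(1)$ there are at least $n$ of them. Given this event and the rates, the first $n$ are i.i.d.\ from $p$. Apply to them any estimator, with worst-case risk $\mathsf r$, and project its output onto the interval between $\theta_-$ and $\theta_+$. Call the result $\tilde\theta$, and put $\tilde\theta=\theta_+$ if there are too few symbols. By Step~8, $\E_\pm|\tilde\theta-\theta_\pm|\le\mathsf r+o(\delta)$. On the other hand, $|\tilde\theta-\theta_+|+|\tilde\theta-\theta_-|=\delta$. So by Step~7 the two expectations sum to at least $(1-o(1))\delta$. Hence $\mathsf r\ge(\frac12-o(1))\delta$.\qedhere
\end{steps}
\end{proof}

\begin{remark}[centred features of unit norm]\mk{proved}
The bounds of Theorem~\ref{thm:low} for the ridge targets persist if both features must be centred and of unit norm. Multiply $\varphi$ by an independent random sign, and let $\psi$ be another independent sign times a fixed unit vector. The signs carry no information, $\Sigma$ is unchanged, $\Sx=0$, and $\theta_\gulp$ moves by the constant $\lambda/(1+\lambda)^2$.
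\end{remark}

\begin{proposition}[the parametric bound]\label{p:par}\mk{proved}
For all $\lambda\in(0,1]$, both $\cR_\eff$ and $\cR_\gulp$ are at least $cn^{-1/2}$.
\end{proposition}
\begin{proof}
\begin{steps}
\item Let $d=\lceil1/\lambda\rceil$ and $\psi=0$. Let $\varphi$ be uniform on $d$ basis vectors with probability $q$, and $0$ otherwise. The target is $\lambda d\,(q/(q+\lambda d))^m$, with $m$ as in the table. Since $1\le\lambda d\le2$, its derivative in $q$ is at least $c$ on $[\frac12,\frac34]$.
\item Compare $q=\frac12$ with $q=\frac12+\frac1{4\sqrt n}$. The targets differ by at least $cn^{-1/2}$. By Tool~\ref{t:hel}, the two samples are at total variation distance at most $\frac12$. So one of the two expected errors is at least a quarter of the difference.\qedhere
\end{steps}
\end{proof}

\section{T4: the minimax rates}\label{sec:T4}

\begin{theorem}[minimax error]\label{thm:main}\mk{proved}
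Let $n\to\infty$, let $\lambda=\lambda_n\in(0,1]$, and put $x=2\sqrt{n\lambda\log n}$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $x\to\infty$, then both $\cR_\gulp$ and $\cR_\eff$ equal $\exp\big(-(1+o(1))\min\{x,\frac12\log n\}\big)$.
\item If $1/\log n\le x=o(\log n/\log\log n)$, then
\[
\cR_\eff=\big(\tfrac12+o(1)\big)e^{-x},\qquad\big(\tfrac18-o(1)\big)e^{-x}\le\cR_\gulp\le C(1+x)e^{-x}.
\]
\item If $1/\log n\le x\le\sqrt{\log n}$, then $\cR_\supp=(\frac12+o(1))e^{-x}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{steps}
\item In both Section~\ref{sec:T2} and Section~\ref{sec:T3}, $a\tau=x(1+O(\ell^{-1}\log\ell))$.
\item In (a), the upper bound is Theorem~\ref{thm:up}. The lower bound is Theorem~\ref{thm:low} when its hypothesis on $a\tau$ holds. When it fails, $\min\{x,\frac12\ell\}=(\frac12+o(1))\ell$, and Proposition~\ref{p:par} applies.
\item In (b) and (c), $a\tau=x+o(1)$ and $\ell^{25}n^{-1/2}=o(e^{-x})$. Apply Theorems~\ref{thm:up} and \ref{thm:low}.\qedhere
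\end{steps}
\end{proof}

\begin{corollary}[sample complexity]\label{cor:n}\mk{proved}
Let $n^\star(\lambda,\varepsilon)$ be the least $n$ with $\cR(n,\lambda)\le\varepsilon$, and let $\lambda\to0$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For the effective dimension and the support size, and each fixed $\varepsilon\in(0,\frac12)$,
\[
n^\star=(1+o(1))\,\frac{\log^2(1/(2\varepsilon))}{4\lambda\log(1/\lambda)} .
\]
For GULP and each fixed $\varepsilon\in(0,\frac18)$, $n^\star$ is of order $1/(\lambda\log(1/\lambda))$.
\item For GULP and the effective dimension, if $\varepsilon\to0$ and $\varepsilon\ge\lambda^\beta$ for a fixed $\beta<\frac12$, then
\[
n^\star=(1+o(1))\,\frac{\log^2(1/\varepsilon)}{4\lambda\log(1/\lambda)} .
\]
If instead $\varepsilon\le\lambda^{1/2-o(1)}$, then $n^\star=\varepsilon^{-2+o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The risks are non-increasing in $n$. Fix a small $\xi>0$.
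\begin{steps}
\item Let $n=\lceil y^2/(4\lambda\log(1/\lambda))\rceil$, where $y$ is bounded away from $0$ and $y=O(\log(1/\lambda))$. Then $\log n\sim\log(1/\lambda)$ and $x\sim y$.
\item For (a), take $y=(1\pm\xi)\log(1/(2\varepsilon))$ in Theorem~\ref{thm:main}(b),(c). For GULP, take $y$ to be a small constant and then a large one.
\item For the first claim of (b), take $y=(1\pm\xi)\log(1/\varepsilon)$ with $(1+\xi)\beta<\frac12$. The minimum in Theorem~\ref{thm:main}(a) is then $x$.
\item For the second claim, take $n=\lceil\varepsilon^{-2-\xi}\rceil$. Then $n\lambda\ge\varepsilon^{-\xi/2}$ eventually, so the minimum is $\frac12\log n$ and the risk is below $\varepsilon$. Proposition~\ref{p:par} gives $n^\star\ge c\varepsilon^{-2}$. Finally let $\xi\to0$.\qedhere
\end{steps}
\end{proof}

\section{Contributions and open problems}\label{sec:open}

The table sets each result beside the closest earlier work that we know.

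\begin{center}\small
\begin{tabular}{@{}p{5.6cm}p{3cm}p{6.2cm}@{}}
\toprule
What is new & Label & Closest earlier work\\
\midrule
A norm and variance bound for unbiased estimation of $K_\omega(N\Sigma)$, for every distribution on the unit ball. & Lemma~\ref{l:rep}, Prop.~\ref{p:op} & Products of samples \cite{lissa,kv}; extrapolation of counts \cite{gt,osw,pw}. The integral formula is classical.\\[3pt]
The sharp exponent and the sample constant $\frac14$ for GULP. & Thm~\ref{thm:main}(a), Cor.~\ref{cor:n}(b) & An upper bound for the plug-in estimator \cite{gulp}.\\[3pt]
The exact error $\frac12e^{-x}$ for the effective dimension. & Thm~\ref{thm:main}(b) & Concentration bounds \cite{rudi}; sublinear estimation under an independence assumption \cite{kv}.\\[3pt]
The exact constant for the support size, at each fixed accuracy. & Thm~\ref{thm:main}(c), Cor.~\ref{cor:n}(a) & The order of growth \cite{vv,wy}, with unequal constants in \cite{wy}.\\
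\bottomrule
\end{tabular}
\end{center}

\subsection{Limitations}
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{Scale of the error.} Errors are measured against $1/\lambda$, the largest possible effective dimension. For a quickly decaying spectrum, a relative error is more informative.
\item \emph{Finite samples.} The choice of $\tau$ in Section~\ref{sec:T2} makes sense only for very large $n$.
\item \emph{Computation.} The estimators are explicit integrals. We have not analysed their numerical evaluation.
\end{itemize}

\subsection{Open problems}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{The prefactor for GULP.} Find the limit of $\cR_\gulp$ when $x$ converges to a positive number.
\item \emph{Relative error.} Find the sharp sample complexity under a given rate of spectral decay.
\item \emph{Scalar responses.} Can the optimal ridge risk for a bounded scalar response be estimated from $o(1/\lambda)$ samples for every distribution? Our variance bound does not cover this functional.
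\end{enumerate}

\appendix
\section{The label system}
The marker \mk{proved}means that a proof is given here. The marker \mk{tool}means a standard result used without proof. A definition names its source when it has one.

\end{document}
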